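# When the Minority Initial Drop Is Permanent: A Critical Imbalance Ratio for Per-Class Normalized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-class normalization gives the gradient of each class unit length, so that the majority cannot dominate the update. With mini-batches, the minority gradient has a noisier direction, and this is known to delay the learning of the minority class. We ask whether that class ever recovers. For logistic regression on overlapping classes, we prove that it does not once the imbalance exceeds a finite critical ratio. Almost surely and from every initialization, the minority loss of per-class normalized SGD then diverges, however large the batches are. For two isotropic Gaussian classes at distance $\Delta$, we determine the critical ratio exactly in every dimension. It tends to $e^{\Delta^2}$ as the dimension grows. More generally, for a well-specified model with many uninformative features, it tends to the exponential of the Rényi divergence of order two between the classes. Below the Gaussian threshold the iterates stay bounded, but at every ratio above one they end with a lower minority recall than plain SGD. Balanced batches remove both effects in this model.

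## 1. Introduction

When one class is much rarer than another, gradient-based training first sacrifices the rare class. Francazi, Baity-Jesi and Lucchi (2023) call this the *minority initial drop* (MID). They show that it can be avoided in the full-batch binary case by normalizing each class gradient before adding the two. The resulting algorithm, PCNGD, has a continuum of fixed points that does not depend on the class sizes.

They also find that the mini-batch version, PCNSGD, still exhibits the MID. A batch contains few minority examples, so the minority gradient has more *directional noise*, and less of its unit length points the right way. In their account the effect belongs to small batches and to the first phase of training, which ends once the majority gradient has converged.

This leaves a natural question: **does the drop end?** Plain SGD stops favoring the majority because the majority gradient becomes small. Normalization discards exactly this information. The only remaining brake is that the majority gradient becomes *noisier* as fewer of its examples matter. We show that this brake has a finite strength, and we compute it.

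Our contributions are the following.

- **A permanent drop.** In logistic regression on overlapping classes, there is a finite imbalance ratio above which the minority loss of PCNSGD diverges almost surely. Larger batches and vanishing step sizes do not prevent this.
- **The value of the critical ratio.** For the classes $N(\pm\mu,I_d)$, with $\Delta=2\|\mu\|$, the large-batch transition is sharp and occurs at
$$\rho_c=e^{\Delta^2}\left(1+\frac{\Delta^2}{1+(d-1)(1+\Delta^2/4)}\right).\tag{1}$$
For a well-specified model with many uninformative features, it occurs at $1+\chi^2(P_1\|P_0)$.
- **Normalization amplifies imbalance.** For the Gaussian classes and every ratio $1<\rho<\rho_c$, large-batch PCNSGD ends with a strictly lower minority recall than SGD run on the same batches with no correction.
- **A long-time guarantee for oversampling.** With large, equal per-class batches, the same dynamics approaches the balanced Bayes classifier.

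## 2. Related work

The closest work is Francazi et al. (2023), which builds on the bisection rule of Anand et al. (1993). The algorithm, its full-batch fixed points and the second-order expansion of a normalized batch gradient all come from that paper. Its PCNSGD guarantee has constants that grow as the class gradients become antiparallel. It therefore does not describe the neighborhood of the fixed points, which is where our effect arises. Park et al. (2026) report instabilities of per-class normalization in multiclass experiments. Bachoc et al. (2025) and Lezane et al. (2026) bound the duration of majority dominance for deterministic optimizers.

Normalizing a stochastic gradient introduces a bias that large batches reduce (Hazan et al., 2015). Li, Tang and Zou (2026) show that class imbalance affects the limit of normalized SGD at batch size one. In multi-objective optimization, Liu and Vicente (2019) and Fernando et al. (2022) control a related bias in order to reach Pareto stationarity. Here the bias does vanish as the batch grows, but its effect on the final classifier does not. Slow motion along a manifold of equilibria is familiar from the study of SGD (Blanc et al., 2020; Li, Wang and Arora, 2022), where it is of second order in the step size. Ours is of first order.

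Owen (2007) showed that the intercept of the logistic fit diverges as the imbalance tends to *infinity*, while its slope converges. We use his overlap condition, and his limit appears as an end point of our dynamics, which PCNSGD can run toward at a *finite* imbalance. The minority collapse of Fang et al. (2021) is a different threshold phenomenon, concerning global minimizers with several minority classes. We know of no earlier critical ratio or amplification result for per-class normalization.

## 3. Structure of the article

Sec. 4 introduces the setting, establishes the permanent drop for general data, and relates the critical ratio to a Rényi divergence. Sec. 5 treats Gaussian classes on both sides of the threshold. The main text gives informal statements. Notation is collected in App. A and preliminary estimates in App. B. The formal theorems and their proofs are in Apps. C, D and E. App. F lists the limitations.

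## 4. A Critical Imbalance Ratio

### 4.1 Setting

The majority and minority features have laws $P_0$ and $P_1$ on $\mathbb R^d$. The parameter is $\theta=(w,b)$. We write $\phi=(\xi,1)$ and $z=\langle w,\xi\rangle+b$, and predict the majority class when $z>0$. The per-class losses are
$$f_0(\theta)=\mathbb E_0\log(1+e^{-z}),\qquad f_1(\theta)=\mathbb E_1\log(1+e^{z}).$$
Let $\sigma$ be the logistic function, $a_0=\sigma(-z)$ and $a_1=\sigma(z)$. Then $\nabla f_0=-\mathbb E_0[a_0\phi]$ and $\nabla f_1=\mathbb E_1[a_1\phi]$.

Each step draws a fresh batch $B_l$ of $n_l$ independent examples from $P_l$, and sets
$$\theta_{t+1}=\theta_t+\eta_t(U_0-U_1),\qquad U_l=\frac{\sum_{B_l}a_l\phi}{\|\sum_{B_l}a_l\phi\|}.\tag{PCNSGD}$$
The denominators are positive because of the last coordinate. Without resampling, $n_0/n_1$ is the imbalance ratio. We call positive deterministic step sizes *vanishing* if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

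The full-batch directions are
$$u_l=\frac{(m_l,1)}{\sqrt{1+\|m_l\|^2}},\qquad m_l=\mathbb E_l[\omega_l\xi],\qquad \omega_l=\frac{a_l}{\mathbb E_la_l},$$
and PCNGD moves along $F=u_0-u_1$. We make three assumptions.

- **(A1)** $\mathbb E_le^{r\|\xi\|}<\infty$ for all $r$.
- **(A2)** The mean of each class lies in the interior of the convex hull of the support of the other.
- **(A3)** $\sup_\theta\mathbb E\|U_l-u_l\|\to0$ as $n_l\to\infty$.

All three hold for any two nondegenerate Gaussians. For finitely supported laws, only (A2) is a restriction (Lemma B.3).

### 4.2 Directional noise moves the fixed points

We measure the directional noise of one example of class $l$ by
$$\nu_l=\frac{\mathbb E_l\big[\omega_l^2(\|\phi\|^2-\langle\phi,u_l\rangle^2)\big]}{1+\|m_l\|^2},\qquad\text{and put}\qquad R=\frac{\nu_0}{\nu_1}.$$
Let $\bar F=\mathbb E[U_0-U_1]$ be the mean step. For bounded $w$, its component along the descent direction of the majority loss is (Lemma B.1)
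$$\langle u_0,\bar F\rangle=\frac12\|F\|^2+\frac12\Big(\frac{\nu_1}{n_1}-\frac{\nu_0}{n_0}\Big)+O\Big(\frac{\|F\|}{n_1}+n_0^{-3/2}+n_1^{-3/2}\Big).\tag{2}$$
The first term vanishes at a fixed point of PCNGD. The majority continues to gain there if $n_0/n_1>R$. Multiplying both batch sizes by a constant slows this motion but does not change its sign.

Whether the motion stops depends on how large $R$ can become. As $b\to+\infty$, the majority gradient tends to zero, but the weights have nondegenerate limits:
$$\omega_0\to e^{-\langle w,\xi\rangle}/\mathbb E_0e^{-\langle w,\xi\rangle},\qquad\omega_1\to1.$$
Thus the directional noise *saturates*. We allow $b=\pm\infty$ and define
$$\mathcal P=\{\theta\in\mathbb R^d\times[-\infty,\infty]:F(\theta)=0\}.$$
This set is compact and has exactly one point $\theta^{\infty}$ with $b=+\infty$ (App. B). Hence
$$\rho_\infty=R(\theta^\infty)\ \le\ \rho_{\max}=\max_{\mathcal P}R\ <\ \infty.$$

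### 4.3 The permanent drop

We say that a run has a **permanent drop** if $f_0(\theta_t)\to0$, $f_1(\theta_t)\to\infty$, and the logit tends to $+\infty$ at every interior point of the convex hull of the majority support. If $P_0$ has full support, the minority recall then tends to zero.

**Theorem 4.1 (Informal).** *Assume (A1)–(A3), and take vanishing step sizes and any initialization. For all large batches, PCNSGD almost surely has a permanent drop if the imbalance ratio exceeds $\rho_{\max}$, and has bounded minority loss if the ratio is below $\rho_\infty$. Above another finite ratio, the drop is permanent at every batch size.*

*Proof sketch.* Above $\rho_{\max}$, the second term of (2) is positive near $\mathcal P$, and the first dominates elsewhere. The mean step is therefore a descent direction for $f_0$ at every parameter, including those where the class gradients are opposite. The algorithm minimizes the majority loss alone. Since the classes overlap, $f_0\to0$ forces $f_1\to\infty$. The full proof is in App. C.

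### 4.4 The critical ratio and the Rényi divergence

**Theorem 4.2 (Informal).** *Suppose that the logistic model is well specified, and append $k$ uninformative features. Then $\rho_\infty$ and $\rho_{\max}$ both equal $1+\chi^2(P_1\|P_0)+O(1/k)$.*

The proof is in App. D. The limit is $e^{D_2(P_1\|P_0)}$, where $D_2$ is the Rényi divergence of order two, and it has a simple meaning. At $\theta^\infty$, the weight $\omega_0$ is the likelihood ratio $dP_1/dP_0$. The majority batch then acts as an importance sample of the minority class, with effective size $n_0/(1+\chi^2)$ (see Agapiou et al., 2017). The drop is permanent when this number exceeds $n_1$, the size of the actual minority batch.

## 5. Gaussian Classes: Normalization Amplifies Imbalance

Let $P_0=N(\mu,I_d)$, $P_1=N(-\mu,I_d)$ and $\Delta=2\|\mu\|>0$. The fixed points of PCNGD are $\theta^\beta=(2\mu,\beta)$. The point $\theta^\beta$ is the Bayes classifier for the imbalance ratio $e^\beta$, and its minority recall is $\Phi(\Delta/2-\beta/\Delta)$. With $n_0=\rho n_1$ and vanishing steps, plain SGD converges to the minimizer of $\rho f_0+f_1$, which is $\theta^{\log\rho}$.

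### 5.1 The exact threshold

**Theorem 5.1 (Informal).** *For all $d\ge1$ and $\Delta>0$, both $\rho_\infty$ and $\rho_{\max}$ equal the number $\rho_c$ in (1). Above it, with large batches and a small constant step $\eta$, the minority recall tends to zero, and the minority loss eventually exceeds a constant times $\eta t/n_1$.*

The threshold can be small, as the following values of (1) show.

| $\Delta$ | Balanced Bayes accuracy | $\rho_c$, $d=1$ | $\rho_c$, $d=100$ | $\rho_c$, $d\to\infty$ |
|---|---|---|---|---|
| 1 | 69% | 5.44 | 2.74 | 2.72 |
| 1.5 | 77% | 30.8 | 9.62 | 9.49 |
| 2 | 84% | 273 | 55.7 | 54.6 |

For example, take $\Delta=1$, $d=100$ and a 3:1 imbalance, and start at the balanced Bayes classifier. PCNGD stays there, with minority recall 69%. Plain SGD ends at 27%. PCNSGD ends at 0% for every sufficiently large batch. In particular, the limits of large batch and long time do not commute.

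The drop also occurs on large finite training sets, for batch sizes that do not grow with the training set (Corollary E.5).

### 5.2 Below the threshold

**Theorem 5.2 (Informal).** *Let $1\le\rho<\rho_c$, with large batches and vanishing steps. Almost surely, PCNSGD ends near the points $\theta^\beta$ with $\beta$ between the smallest and largest solutions of $R(\theta^\beta)=\rho$. If $\rho>1$, every solution satisfies $e^\beta>\rho$, and the solutions tend to infinity as $\rho\uparrow\rho_c$. If $\rho=1$, the only solution is $\beta=0$.*

PCNSGD thus ends where plain SGD would end on a *more* imbalanced problem. The case $\rho=1$ corresponds to the oversampled algorithm PCNSGD+O of Francazi et al. (2023), which approaches the balanced Bayes classifier from every initialization.

Both theorems rest on the inequalities
$$1<R(\theta^\beta)<\min\{e^\beta,\rho_c\}\qquad(0<\beta<\infty),\tag{3}$$
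which we prove in App. E.

## 6. Discussion

Per-class normalization removes the class sizes from the norms of the gradients. It also removes the force that holds the decision threshold in place. The class sizes then return through the directional noise. Although this is a small correction to each step, it decides the final classifier, and it can do more harm than the imbalance that the normalization was meant to correct.

The relevant quantity for a long run is the composition of the batch. Enlarging the batch at a fixed ratio above the threshold does not prevent the drop. In the Gaussian model, balancing the batch does. This gives a long-time reason for the advice of Francazi et al. to combine normalization with oversampling.

The mechanism needs a real trade-off between the two losses. We therefore expect it to matter most for linear heads on fixed features and for one-pass training, and less for networks that interpolate their data. Trained features, momentum and more than two classes remain open.

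# Appendix

## A. Notation

- $D=U_0-U_1$ is the random step direction, so $\|D\|\le2$ and $\bar F=\mathbb ED$.
- $\bar\xi_l=\mathbb E_l\xi$, $\ell(z)=\log(1+e^{-z})$, and $\Phi$ is the standard normal distribution function.
- $K_r=\{\|w\|\le r\}\times[-\infty,\infty]$, which is compact.
- $\hat w=(w/\|w\|,0)\in\mathbb R^{d+1}$, with $\hat w=0$ when $w=0$.
- $\mathcal F_t$ is the history before step $t$.
- $c,C>0$ are constants that may change from line to line. They do not depend on $t$ or on the batch sizes.

We use the theorem of Robbins and Siegmund (1971) in the following form. Let $V_t,X_t\ge0$ be adapted and satisfy $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-X_t+\epsilon_t$, where $\epsilon_t\ge0$ is deterministic and summable. Then, almost surely, $V_t$ has a finite limit and $\sum X_t<\infty$.

Every general statement about class 0 has a mirror statement about class 1, obtained by exchanging the labels and replacing $\theta$ by $-\theta$.

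## B. Preliminary estimates

**Overlap.** If $y$ is interior to the convex hull of the support of a law $P$, there is $\delta\in(0,1]$ such that
$$P(\langle v,\xi-y\rangle\ge\delta)\ge\delta\quad\text{for every unit vector }v.\tag{4}$$
Indeed, $y$ is interior to the hull of finitely many support points, and small balls around these points have positive mass. By (A2), neither class is supported on a hyperplane. Hence both losses are strictly convex and $\nu_l>0$.

**Infinite intercepts.** With $s=\sigma(b)$,
$$\frac{a_0}{\sigma(-b)}=\frac1{1-s+se^{\langle w,\xi\rangle}},\qquad\frac{a_1}{\sigma(b)}=\frac1{s+(1-s)e^{-\langle w,\xi\rangle}}.\tag{5}$$
On $K_r$, these functions are continuous and lie between $e^{-r\|\xi\|}$ and $e^{r\|\xi\|}$. By (A1), the quantities $m_l,u_l,\nu_l,R$ extend continuously to $K_r$, and every moment of $\omega_l\phi$ is bounded there. The losses extend continuously with values in $[0,\infty]$, and $f_1=\infty$ exactly when $b=+\infty$.

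At $b=+\infty$, the equation $F=0$ says that $w$ is a critical point of $\log\mathbb E_0e^{-\langle w,\xi-\bar\xi_1\rangle}$. This function is strictly convex, and coercive by (4), so there is exactly one solution. The same holds at $b=-\infty$.

**Lemma B.1.** *Uniformly on each $K_r$,*
$$\mathbb EU_l=u_l+O(n_l^{-1}),\qquad\langle u_l,\mathbb EU_l\rangle=1-\frac{\nu_l}{2n_l}+O(n_l^{-3/2}),\qquad\mathbb E\|U_l-u_l\|^2=O(n_l^{-1}).$$
*Consequently (2) holds uniformly on $K_r$.*

*Proof.* Let $N(y)=y/\|y\|$ and $g=(m_l,1)$, so that $\|g\|\ge1$. Let $g+e$ be the batch average of $\omega_l\phi$. Then $U_l=N(g+e)$, $\mathbb Ee=0$ and $\mathbb E\|e\|^3=O(n_l^{-3/2})$. We have
$$\|N(g+e)-N(g)-N'(g)e-\tfrac12N''(g)[e,e]\|\le C\|e\|^3.$$
For $\|e\|\le1/2$ this is Taylor's theorem. For larger $e$, each term on the left is at most $C\|e\|^3$.

Moreover, $\langle u_l,N''(g)[e,e]\rangle=-(\|e\|^2-\langle e,u_l\rangle^2)/\|g\|^2$, whose expectation is $-\nu_l/n_l$. This gives the first two estimates. The third follows from $\|U_l-u_l\|^2=2-2\langle u_l,U_l\rangle$. Finally,
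$$\langle u_0,\bar F\rangle=\langle u_0,\mathbb EU_0\rangle-\langle u_1,\mathbb EU_1\rangle-\langle F,\mathbb EU_1\rangle,$$
and $\langle F,u_0\rangle=-\langle F,u_1\rangle=\|F\|^2/2$. This gives (2). ∎

**Lemma B.2.** *There are $r_0\ge1$ and $c>0$ such that $\|F\|\ge c$ whenever $\|w\|\ge r_0$. In particular, $\mathcal P$ is compact. For the classes $N(\pm\mu,I_d)$, we also have $\langle\hat w,F\rangle\le-c$ in this region.*

*Proof.* By continuity we may assume that $b$ is finite. Put $r=\|w\|$, $v=w/r$, $X=\langle v,\xi\rangle$ and $\tau=-b/r$, so that $z=r(X-\tau)$. Let $x_l=\mathbb E_lX$ and $M_l=\langle v,m_l\rangle$. The weights are monotone in $X$, so $M_0\le x_0$ and $M_1\ge x_1$. By (4), for some $\delta\in(0,1]$ independent of $v$,
$$P_0(X\le x_1-\delta)\ge\delta,\qquad P_1(X\ge x_0+\delta)\ge\delta.$$
Let $y=\max(\tau,x_1-\delta)$. Then $\mathbb E_0a_0\ge(\delta/2)e^{-r(y-\tau)}$, so $\omega_0\le(2/\delta)e^{-r(X-y)}$. For $r\ge r_0:=8/\delta^3$, it follows that
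$$\mathbb E_0[\omega_0(X-y)_+]\le1/(\delta r)\le\delta^2/8.$$

We claim that $M_1-M_0\ge\delta^2/4$. There are three cases.

- If $\tau\le x_1-\delta/2$, then $M_0\le x_1-\delta/2+\delta^2/8$, while $M_1\ge x_1$.
- If $\tau\ge x_0+\delta/2$, the mirror argument applies.
- Otherwise $y=\tau$. On $\{X\le x_1-\delta\}$ we have $\omega_0\ge1/2$ and $\tau-X\ge\delta/2$. Hence $M_0-\tau\le\delta^2/8-\delta^2/4$. By the mirror argument, $M_1-\tau\ge\delta^2/8$.

Next, one of $m_0,m_1$ is bounded. If $\tau\ge x_1-\delta$, then $\mathbb E_0a_0\ge\delta/2$. Otherwise $\mathbb E_1a_1\ge\frac12P_1(X\ge x_1-\delta)\ge c$, by Cantelli's inequality. Since $\|m_l\|\le\mathbb E_l\|\xi\|/\mathbb E_la_l$, we get $\min_l\|m_l\|\le C$.

The map $m\mapsto(m,1)/\sqrt{1+\|m\|^2}$ is a homeomorphism onto an open hemisphere. Two points at distance at least $\delta^2/4$, one of them in a fixed ball, therefore have images at distance at least $c$.

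In the Gaussian case, the components of $m_0$ and $m_1$ orthogonal to $v$ are $\mu_\perp$ and $-\mu_\perp$. Thus $\langle\hat w,F\rangle=\psi(M_0)-\psi(M_1)$, where $\psi(M)=M/\sqrt{1+\|\mu_\perp\|^2+M^2}$. The derivative $\psi'$ is positive, and is bounded below on bounded intervals uniformly in $v$. The last assertion follows. ∎

**Lemma B.3.** *(A3) holds for finitely supported laws and for nondegenerate Gaussian laws.*

*Proof.* For a finite support, the ratios of empirical to true atom frequencies tend to one. Weighted means therefore converge in probability, uniformly over all positive weights.

Consider a Gaussian with mean $\bar\xi$ and covariance $\Sigma$. Write $\xi=\bar\xi+Gv+\zeta$, where $G$ is standard normal, the logit is affine in $G$, and $\zeta$ is centered and independent of $G$. Here $\|v\|^2$ lies between the extreme eigenvalues of $\Sigma$, and $\mathbb E\|\zeta\|^2\le\operatorname{tr}\Sigma$. Choose the sign of $G$ so that the weight $a(G)$ is nonincreasing. It is also log-concave.

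Fix $L\ge2$, and choose $S>0$ with $e^{-S}\mathbb E(G+L)_+/\Phi(-L-1)<1/2$.

Suppose first that $a(-L-1)\le e^Sa(-L)$. Monotonicity and log-concavity give $\omega_l\le e^{S(1+|G|)}/\Phi(-L)$. In the notation of Lemma B.1, $\mathbb E\|U_l-u_l\|\le2\mathbb E\|e\|\le C_Ln_l^{-1/2}$.

Suppose instead that $a(-L-1)>e^Sa(-L)$. Under any law $Q$, the $a$-weighted mean of $G$ is at most
$$-L+e^{-S}\,\mathbb E_Q(G+L)_+\big/Q(G\le-L-1).$$
This is at most $1-L$ for the true law. The same holds for the empirical law with a probability that tends to one and does not depend on $\theta$. The weighted batch mean of $\zeta$ has second moment at most $\operatorname{tr}\Sigma$. Hence $u_l$ and $U_l$ are both within $C/L+o(1)$ of $(-v/\|v\|,0)$ in expectation.

Let $n_l\to\infty$ and then $L\to\infty$. ∎

## C. The permanent drop

**Lemma C.1.** *Assume (A1)–(A3). Let $a\ge0$ and $\rho>0$, and suppose that $R<\rho$ on $\mathcal P\cap\{f_0\ge a\}$. There is $n_*$ such that, if $n_1\ge n_*$ and $n_0\ge\rho n_1$, then on $\{f_0\ge a\}$*
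$$\langle u_0,\bar F\rangle\ge c\,(\|F\|^2+1/n_1),\qquad\mathbb E\|D\|^2\le C\,(\|F\|^2+1/n_1).\tag{6}$$

*Proof.* On the compact set $K_{r_0}\cap\{f_0\ge a\}$, the continuous function $\nu_1-\nu_0/\rho$ is positive wherever $F=0$. So there are $M,c_0>0$ such that, on this set,
$$M\|F\|^2+\tfrac12(\nu_1-\nu_0/\rho)\ge c_0.\tag{7}$$
Insert this into (2), and use $C\|F\|/n_1\le\|F\|^2/4+C^2/n_1^2$. We obtain
$$\langle u_0,\bar F\rangle\ge\Big(\frac14-\frac M{n_1}\Big)\|F\|^2+\frac{c_0}{n_1}-Cn_1^{-3/2}.$$
This gives the first bound for large $n_1$. The second follows from Lemma B.1.

Outside $K_{r_0}$, Lemma B.2 gives $\|F\|\ge c$. By (A3), $\langle u_0,\bar F\rangle\ge\|F\|^2/4$ there for large batches. Since $\|D\|\le2$, both bounds follow. ∎

**Lemma C.2.** *Fix the batch sizes. If $\langle u_0,\bar F\rangle\ge\epsilon>0$ on $\{f_0\ge a\}$ and the steps are vanishing, then $\limsup f_0(\theta_t)\le a$ almost surely.*

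*Proof.* Let $\psi(x)=\sqrt{1+(x-a)_+^2}-1$ and $V=\psi(f_0)$. The gradient and Hessian of $f_0$ are bounded, so $\nabla V$ is Lipschitz. Since $\nabla f_0=-\|\nabla f_0\|u_0$,
$$\mathbb E[V(\theta_{t+1})\mid\mathcal F_t]\le V(\theta_t)-\epsilon\eta_t\,\psi'(f_0(\theta_t))\|\nabla f_0(\theta_t)\|+C\eta_t^2.$$
By Robbins–Siegmund, $V(\theta_t)$ converges and the subtracted terms are summable.

Suppose that the limit is positive. Then $f_0(\theta_t)\to a'>a$ and $\sum\eta_t\|\nabla f_0(\theta_t)\|<\infty$. Choose $\theta'=(0,b')$ with $f_0(\theta')<a'/2$. By convexity, for large $t$,
$$\|\nabla f_0(\theta_t)\|\ge\frac{f_0(\theta_t)-f_0(\theta')}{\|\theta_t-\theta'\|}\ge\frac{a'/2}{\|\theta_0-\theta'\|+2\sum_{j<t}\eta_j}.$$
But $\sum_t\eta_t/(1+\sum_{j<t}\eta_j)\ge\log(1+\sum_t\eta_t)=\infty$, a contradiction. ∎

**Theorem C.3 (Formal version of Theorem 4.1).** *Assume (A1)–(A3). The constants below depend only on $P_0$, $P_1$ and $\rho$. The conclusions hold almost surely, for every initialization and all vanishing step sizes.*

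1. *If $\rho>\rho_{\max}$, there is $n_*$ such that the drop is permanent whenever $n_1\ge n_*$ and $n_0\ge\rho n_1$. For bounded features, there is $\eta_*>0$ such that this also holds for every constant step $\eta\in(0,\eta_*]$.*
2. *If $0<\rho<\rho_\infty$, there are $n_*$ and $a<\infty$ such that $\limsup f_1(\theta_t)\le a$ whenever $n_*\le n_0\le\rho n_1$.*
3. *There is $\rho_*<\infty$ such that the drop is permanent whenever $n_1\ge1$ and $n_0\ge\rho_*n_1$.*

*Proof.* We first note that $f_0(\theta_t)\to0$ implies a permanent drop. If $y$ is interior to the hull of the majority support, (4) gives $f_0\ge\delta\,\ell(z(y))$, so $z(y)\to+\infty$. This applies to $y=\bar\xi_1$, and $f_1\ge z(\bar\xi_1)$.

*Part 1.* For vanishing steps, apply Lemmas C.1 and C.2 with $a=0$.

Now suppose that $\|\phi\|\le B$ and the step is constant. If $\|\theta'-\theta\|\le2\eta$, then
$$\|\nabla^2f_0(\theta')\|\le B^2e^{2\eta B}\,\mathbb E_0a_0(\theta)\le B^2e^{2\eta B}\|\nabla f_0(\theta)\|.$$
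The last inequality uses the intercept coordinate. By (6), for $\eta$ below a constant,
$$\mathbb E[f_0(\theta_{t+1})\mid\mathcal F_t]\le f_0(\theta_t)-(c\eta/n_1)\|\nabla f_0(\theta_t)\|.$$
The argument of Lemma C.2, with $V=f_0$, gives $f_0(\theta_t)\to0$.

*Part 2.* The compact set $\mathcal P\cap\{R\le\rho\}$ does not contain $\theta^\infty$, so $f_1$ is bounded on it. Choose $a$ above this bound. Then $1/R<1/\rho$ on $\mathcal P\cap\{f_1\ge a\}$, and the mirror versions of Lemmas C.1 and C.2 apply.

*Part 3.* Take $n_*$ from Part 1 with $\rho=2\rho_{\max}$. It remains to treat $n_1<n_*$. Choose two disjoint closed balls of positive $P_1$-mass. For each ball, the whole minority batch lies in it with probability at least $c$, and then so does its weighted mean. Thus $U_1$ falls in each of two fixed disjoint compact sets with probability at least $c$.

It follows that $\|\mathbb EU_1\|\le1-2\epsilon$ for some $\epsilon>0$, uniformly in $\theta$ and in $n_1<n_*$. By (A3), we can choose $\rho_*\ge2\rho_{\max}$ such that $\langle u_0,\mathbb EU_0\rangle\ge1-\epsilon$ whenever $n_0\ge\rho_*$. Then $\langle u_0,\bar F\rangle\ge\epsilon$ everywhere, and Lemma C.2 applies with $a=0$. ∎

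## D. Well-specified models

Assume (A1) and (A2), and suppose that
$$L:=dP_1/dP_0=e^{-\langle w^*,\xi\rangle-b^*}.$$
At $\theta^\beta=(w^*,b^*+\beta)$ we have $e^\beta\sigma(-z)=L\sigma(z)$. Hence $\omega_0=L\omega_1$, and the two weighted laws coincide:
$$\omega_0P_0=\omega_1P_1=:Q.$$
In particular $F(\theta^\beta)=0$, and $\theta^\beta$ is the unique minimizer of $e^\beta f_0+f_1$. Conversely, any finite zero of $F$ is a critical point of $e^\beta f_0+f_1$ for some $\beta$. By continuity and the uniqueness at $b=\pm\infty$, we conclude that $\mathcal P=\{\theta^\beta:\beta\in[-\infty,\infty]\}$.

Write $R(\beta)=R(\theta^\beta)$ and $h=\|\phi\|^2-\langle\phi,u_0\rangle^2$. Then
$$R(\beta)=\frac{\mathbb E_1[L\omega_1^2h]}{\mathbb E_1[\omega_1^2h]}=e^\beta\,\frac{\mathbb E_Q[\sigma(-z)h]}{\mathbb E_Q[\sigma(z)h]},\tag{8}$$
where the second expression is for finite $\beta$.

**Theorem D.1 (Formal version of Theorem 4.2).** *Append to $\xi$ a vector of $k$ i.i.d. coordinates, independent of $\xi$ and of the label, with mean zero, variance one and all exponential moments. For the resulting laws, $\rho_\infty$ and $\rho_{\max}$ both equal $\mathbb E_0L^2+O(1/k)$.*

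*Proof.* The enlarged laws satisfy (A1) and (A2) and have the same likelihood ratio. On $\mathcal P$, the new coordinates of $w$ and $u_0$ vanish. Averaging over the new features therefore replaces $h$ by $k+h$ in (8). Both expectations in the first fraction of (8) are bounded for the original laws, uniformly in $\beta$, and $1\le\mathbb E_l\omega_l^2\le C$. Hence, uniformly in $\beta$,
$$R(\beta)=\frac{\mathbb E_1[L\omega_1^2]}{\mathbb E_1[\omega_1^2]}+O(1/k).$$
The weight $\omega_1\propto(1+e^{-\beta}L)^{-1}$ is a nonincreasing function of $L$. By Chebyshev's association inequality, the fraction is at most $\mathbb E_1L=\mathbb E_0L^2$. Equality holds at $\beta=\infty$, where $\omega_1=1$. ∎

## E. Gaussian classes

In this appendix $P_0=N(\mu,I_d)$ and $P_1=N(-\mu,I_d)$. App. D applies with $w^*=2\mu$ and $b^*=0$.

### E.1 The noise ratio

For $p\in\{1,2\}$ and $s\in\mathbb R$, let $\Pi_{p,s}$ be the law on $\mathbb R$ with density proportional to
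$$e^{-x^2/2}\operatorname{sech}^p(z/2),\qquad z=\Delta x+s.$$
Put $T=\tanh(z/2)$ and $Y=x-\mathbb Ex$. The density of $z$ is proportional to $e^{sz/\Delta^2}$ times an even function that does not depend on $s$.

The third-moment bound below is a one-variable reverse GHS inequality (see Ellis and Newman, 1976). We use the classical density-crossing argument for skewness, which also gives the last bound.

**Lemma E.1.** *For $s>0$, the law $\Pi_{p,s}$ satisfies $\mathbb ET>0$, $\mathbb EY^3\ge0$ and $\mathbb E[TY^2]>0$.*

*Proof.* The law of $z$ is a positive tilt of an even density, so $\mathbb ET>0$ and $\bar z:=\mathbb Ez>0$. Let $q$ be the density of $Y$. For $y\ge0$,
$$\frac{d^2}{dy^2}\log\frac{q(y)}{q(-y)}=\frac{p\Delta^2}4\Big[\operatorname{sech}^2\frac{\bar z-\Delta y}2-\operatorname{sech}^2\frac{\bar z+\Delta y}2\Big]\ge0.$$
The log-ratio is convex and vanishes at zero. Thus $q(y)-q(-y)$ changes sign at most once on $(0,\infty)$, from negative to positive. Also $\int_0^\infty y\,(q(y)-q(-y))\,dy=\mathbb EY=0$. Therefore
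$$\int_0^\infty\psi(y)\,y\,(q(y)-q(-y))\,dy\ge0$$
for every nondecreasing $\psi$ of polynomial growth.

The choice $\psi(y)=y^2$ gives $\mathbb EY^3\ge0$. The choice $\psi(y)=y\tanh(\Delta y/2)$ gives $\mathbb E[Y^2\tanh(\Delta Y/2)]\ge0$. Finally, $T>\tanh(\Delta Y/2)$ because $\bar z>0$. ∎

**Proposition E.2.** *We have $R(-\beta)=1/R(\beta)$ and $R(\infty)=\rho_c$, and (3) holds. In particular, $\rho_\infty=\rho_{\max}=\rho_c$.*

*Proof.* The first identity follows from the symmetry $\xi\mapsto-\xi$, which exchanges the classes.

Let $x$ be the coordinate of $\xi$ along $\mu$, so that $z=\Delta x+\beta$, and let $m=\mathbb E_Qx$. The other $d-1$ coordinates are independent standard normals under $Q$. Averaging $h$ over them gives $d-1+(x-m)^2/(1+m^2)$. In (8) we may therefore take
$$h=J+(x-m)^2,\qquad J=(d-1)(1+m^2).$$

*The value at infinity.* Here $Q=P_1$ and $m=-\Delta/2$. The $x$-marginal of $LP_1$ is $e^{\Delta^2}N(-3\Delta/2,1)$. Hence $R(\infty)=e^{\Delta^2}(J+1+\Delta^2)/(J+1)=\rho_c$.

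*The bound $R<e^\beta$.* From now on, $0<\beta<\infty$. The law of $x$ under $Q$ is $\Pi_{1,\beta}$, and $\sigma(z)-\sigma(-z)=T$. Lemma E.1 gives $\mathbb E_Q[Th]>0$, so $R(\beta)<e^\beta$ by (8).

*A formula for $R$.* Let $\kappa(s)$ be the normalizing integral of $\Pi_{2,s}$, let $v(s)$ be its variance, and let $g(s)=\mathbb E_{\Pi_{2,s}}T$. Differentiation gives $g=-\kappa'/\kappa$, and integration by parts shows that $\Pi_{2,s}$ has mean $-\Delta g(s)$. We also have
$$g'=\frac{\operatorname{Cov}(T,z)}{\Delta^2}>0,\qquad v=1-\Delta^2g',\qquad v'=\frac{\mathbb EY^3}{\Delta},\qquad(\kappa v)'=-\kappa\,\mathbb E[TY^2].$$
The first three identities come from differentiating the exponential tilt in $z$, whose mean is $s-\Delta^2g(s)$. The last comes from differentiating $\kappa v=\int(x-\mathbb Ex)^2e^{-x^2/2}\operatorname{sech}^2(z/2)\,dx$, where the derivative of $\mathbb Ex$ contributes zero.

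The functions $\kappa$ and $v$ are even, and $0<v<1$. By Lemma E.1, as $|s|$ grows, $\kappa$ and $\kappa v$ strictly decrease and $v$ does not decrease.

A subscript $\pm$ will denote evaluation at $s_\pm=\beta\pm\Delta^2/2$. Note that $|s_-|<s_+$. Write
$$\sigma(z)Q=\pi_1Q_1,\qquad\sigma(-z)Q=\pi_0Q_0,$$
where $Q_0,Q_1$ are probability laws for $x$. Then $\pi_0+\pi_1=1$, and $y:=\pi_1-\pi_0=\mathbb E_QT\in(0,1)$.

Use $\sigma(\pm z)=\frac12e^{\pm z/2}\operatorname{sech}(z/2)$ and complete the square. This shows that $Q_1$ is $\Pi_{2,s_+}$ shifted by $\Delta/2$, that $Q_0$ is $\Pi_{2,s_-}$ shifted by $-\Delta/2$, and that $\pi_0/\pi_1=e^{-\beta}\kappa_-/\kappa_+$. The mean of $Q_1$ exceeds that of $Q_0$ by $\Delta\gamma$, where
$$\gamma=1-g_++g_-=\frac1{\Delta^2}\int_{s_-}^{s_+}v(s)\,ds\in(0,v_+].$$
Since $Q=\pi_0Q_0+\pi_1Q_1$, formula (8) becomes
$$R(\beta)=\frac{\kappa_-}{\kappa_+}\cdot\frac{J+v_-+\pi_1^2\Delta^2\gamma^2}{J+v_++\pi_0^2\Delta^2\gamma^2}.\tag{9}$$

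*The bound $R>1$.* This follows from (9), because $\kappa_->\kappa_+$, $\kappa_-v_->\kappa_+v_+$ and $\pi_1>\pi_0$.

*The bound $R<\rho_c$.* We have $\kappa_-/\kappa_+=\exp\int_{s_-}^{s_+}g<e^{\Delta^2}$. Also $v_-\le v_+$ and $\pi_1^2-\pi_0^2=y<1$. Thus
$$R(\beta)<e^{\Delta^2}\Big(1+\frac{\Delta^2\gamma^2}{J+v_+}\Big).\tag{10}$$
Put $\lambda=\Delta/2$. Under $Q$,
$$\operatorname{Cov}(x,T)=2\pi_0\pi_1\Delta\gamma=\lambda(1-y^2)\gamma.$$
Integration by parts gives $\mathbb E_Q[(x+\lambda T)\psi]=\mathbb E_Q\psi'$. Taking $\psi=1$, $\psi=x$ and $\psi=T$, with $dT/dx=\lambda(1-T^2)$, we obtain
$$m=-\lambda y,\qquad\operatorname{Var}x=1-\lambda\operatorname{Cov}(x,T)\le1,\qquad\operatorname{Var}T=\tfrac12(1-y^2)(1-\gamma).$$
The Cauchy–Schwarz inequality for $\operatorname{Cov}(x,T)$ now gives
$$\lambda^2(1-y^2)\gamma^2\le\tfrac12(1-\gamma)\le1-\gamma^2.$$
Hence $\gamma^2(1+\lambda^2)\le1+\lambda^2y^2\gamma^2\le1+m^2$. Together with $\gamma^2\le v_+$, this yields
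$$J+v_+\ge\gamma^2\big(1+(d-1)(1+\lambda^2)\big).$$
Substituting in (10) proves $R(\beta)<\rho_c$. ∎

### E.2 Above the threshold

**Theorem E.3 (Formal version of Theorem 5.1).** *Theorem C.3 holds with $\rho_\infty=\rho_{\max}=\rho_c$. Moreover, for each $\rho>\rho_c$ there are $n_*,\eta_*,c>0$, depending only on $d,\Delta,\rho$, with the following property. If $n_1\ge n_*$, $n_0\ge\rho n_1$ and $\eta_t\equiv\eta\in(0,\eta_*]$, then from every initialization, almost surely,*
$$\frac{\|w_t\|}t\to0,\qquad\liminf_{t\to\infty}\frac{f_1(\theta_t)}t\ge\liminf_{t\to\infty}\frac{b_t}t\ge\frac{c\eta}{n_1},$$
*and the minority recall tends to zero.*

*Proof.* The first sentence follows from Proposition E.2 and Lemma B.3. For large $n_*$, (6) holds everywhere. By Lemma B.2 and (A3), we may also assume that $\langle\hat w,\bar F\rangle\le-c_1<0$ for $\|w\|\ge r_0$.

Let $A=\ell^{-1}(f_0)$, and consider the region $\|w\|\le r_0+2$. Two applications of Jensen's inequality give
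$$\ell(b+\langle w,\mu\rangle)\le f_0\le\ell\big(b-\log\mathbb E_0e^{-\langle w,\xi\rangle}\big),$$
so $|A-b|\le C$. Differentiating $\ell(A)=f_0$ gives
$$\nabla A=\frac{\mathbb E_0a_0}{\sigma(-A)}(m_0,1),\qquad\nabla^2A=\sigma(A)\nabla A\nabla A^\top-\frac{\nabla^2f_0}{\sigma(-A)}.$$
By (5) and the bound on $A-b$, both $\mathbb E_0a_0$ and $\sigma(-A)$ are within constant factors of $\sigma(-b)$, and $\|\nabla^2f_0\|\le C\sigma(-b)$. Thus $\nabla A=\alpha u_0$ with $c\le\alpha\le C$, and $\nabla^2A$ is bounded on this region.

Let $\chi(w)$ be smooth, equal to one for $\|w\|\le r_0+1$ and to zero for $\|w\|\ge r_0+2$. Let $H(w)$ be a smooth nondecreasing function of $\|w\|$ that vanishes up to $r_0$ and has slope one beyond $r_0+1$. For a constant $\Lambda>0$, set
$$V=b+\chi(w)(A-b)-\Lambda H(w).$$
This function has bounded gradient and Hessian, and $V\le b+C$.

For $\|w\|\le r_0+1$, the last term contributes nonnegatively to $\langle\nabla V,\bar F\rangle$, so (6) gives
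$$\langle\nabla V,\bar F\rangle\ge c\,(\|F\|^2+1/n_1).$$
For $\|w\|\ge r_0+1$, we have $\langle\nabla V,\bar F\rangle\ge\Lambda c_1-C$, with $C$ independent of $\Lambda$. Since $\|F\|^2+1/n_1\le5$, a fixed large $\Lambda$ makes the displayed bound hold everywhere.

Taylor's theorem and the second bound in (6) now give, for $\eta\le\eta_*$,
$$\mathbb E[V(\theta_{t+1})-V(\theta_t)\mid\mathcal F_t]\ge c\eta/n_1.$$
A martingale with bounded increments is almost surely $o(t)$. Hence $\liminf b_t/t\ge c\eta/n_1$.

When $\|w_t\|\ge r_0+1$, the conditional drift of $H(w_t)$ is at most $-c_1\eta+C\eta^2$, which is nonpositive after reducing $\eta_*$. Let $M_t$ be the martingale part of $H(w_t)$. Summing from the last visit to $\{\|w\|<r_0+1\}$, or from time zero if there is none, gives
$$H(w_t)\le H(w_0)+C+2\max_{j\le t}|M_j|=o(t).$$
So $\|w_t\|=o(t)$, and the logit tends to $+\infty$ at every $\xi$. The minority recall therefore tends to zero. Finally, $f_1\ge b-\langle w,\mu\rangle$. ∎

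### E.3 Below the threshold

**Theorem E.4 (Formal version of Theorem 5.2).** *Let $1\le\rho<\rho_c$. The equation $R(\beta)=\rho$ has a smallest solution $\underline\beta$ and a largest solution $\overline\beta$, both finite. They equal zero if $\rho=1$. If $\rho>1$, then $\underline\beta>\log\rho$, and $\underline\beta\to\infty$ as $\rho\uparrow\rho_c$.*

*For every $\varepsilon>0$ there is $n_*$ such that, for $n_1\ge n_*$, $n_0=\rho n_1$, vanishing steps and any initialization, almost surely*
$$\limsup_{t\to\infty}\operatorname{dist}\big(\theta_t,\{\theta^\beta:\underline\beta\le\beta\le\overline\beta\}\big)\le\varepsilon.$$
*In particular, for $\rho>1$ and large batches, the limit superior of the minority recall is strictly below the limiting recall of plain SGD.*

*Proof.* The statements about the solutions follow from Proposition E.2 and the continuity of $R$ on $[-\infty,\infty]$. They also give $R<\rho$ on $[-\infty,\underline\beta)$ and $R>\rho$ on $(\overline\beta,\infty]$.

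The map $\beta\mapsto f_l(\theta^\beta)$ is a smooth diffeomorphism from $\mathbb R$ onto $(0,\infty)$. It is decreasing for $l=0$ and increasing for $l=1$. Define smooth functions $\beta_l(\theta)$ by $f_l(\theta)=f_l(\theta^{\beta_l(\theta)})$, and put $\Gamma=\beta_1-\beta_0$. Since $\theta^\beta$ uniquely minimizes $e^\beta f_0+f_1$, taking $\beta=\beta_0(\theta)$ shows that $\Gamma\ge0$, with equality exactly on $\mathcal P$.

For $s>0$, let
$$S_s=\{\theta:\beta_0(\theta)\ge\underline\beta-s,\ \beta_1(\theta)\le\overline\beta+s\}.$$
This set is compact, being a closed subset of a sublevel set of the convex function $f_0+f_1$, which has a unique minimizer. As $s\downarrow0$, the compact sets $S_s\cap\{\Gamma\le s\}$ decrease to the segment in the statement. Fix $s\in(0,1)$ for which this set lies within $\varepsilon$ of the segment.

Apply Lemmas C.1 and C.2 at the level $f_0(\theta^{\underline\beta-s})$, and their mirror versions at the level $f_1(\theta^{\overline\beta+s})$. For large batches, almost surely, the iterates eventually stay in $S_1$ and all their limit points lie in $S_s$.

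It remains to control $\Gamma$. We have $\nabla\beta_l=\alpha_lu_l$ with $\alpha_l$ continuous and positive. Thus
$$\langle\nabla\Gamma,F\rangle=-\tfrac12(\alpha_0+\alpha_1)\|F\|^2.$$
By compactness and Lemma B.1, $\langle\nabla\Gamma,\bar F\rangle\le-c$ on $S_1\cap\{\Gamma\ge s\}$ for large batches. For $W=(\Gamma-s)_+^2$ and $\theta_t\in S_1$, this gives
$$\mathbb E[W(\theta_{t+1})\mid\mathcal F_t]\le W(\theta_t)-2c\eta_t(\Gamma(\theta_t)-s)_++C\eta_t^2,$$
where $C$ may depend on $\sup_t\eta_t$.

For each integer $t_0$, apply Robbins–Siegmund from time $t_0$, stopping at the first time from $t_0$ on at which the iterate is outside $S_1$. On the event that this never happens, $W(\theta_t)$ converges, and its limit is zero because $\sum\eta_t=\infty$. The union of these events has probability one. Hence all limit points lie in $S_s\cap\{\Gamma\le s\}$.

The minority recall is continuous near the segment and strictly decreasing along $\beta\mapsto\theta^\beta$. Since $\underline\beta>\log\rho$, the last assertion follows by taking $\varepsilon$ small. ∎

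### E.4 Finite training sets

**Corollary E.5.** *Fix $\rho>\rho_c$, an initialization and vanishing step sizes. There are constants $n_*$ and $C$ such that the following holds for almost every pair of i.i.d. sequences from $P_0$ and $P_1$, and all sufficiently large $N_0,N_1$. Run PCNSGD by sampling with replacement from the first $N_l$ points of class $l$, with $n_1\ge n_*$ and $n_0\ge\rho n_1$. Then, with probability at least $1-C/n_1$, the sequence $w_t$ is bounded and $b_t\to+\infty$.*

*Proof.* Let $r=\max(r_0,\|w_0\|)$ and $r'=r+1+2\sup_t\eta_t+2\sum_t\eta_t^2$. By (5) and the uniform strong law on the compact set $K_{r'}$, the empirical versions of $m_l$ and $\nu_l$ converge uniformly there. The moments used in Lemma B.1 are eventually bounded by deterministic constants.

The population inequality (7) holds on $K_{r'}$ with suitable constants, so it holds for the empirical laws with $c_0/2$ in place of $c_0$. Hence (6) holds on $K_{r'}$, with constants and $n_*$ independent of $N_0,N_1$. In the same way, Lemmas B.1 and B.2 give $\langle\hat w,\bar F\rangle\le0$ for $r\le\|w\|\le r'$.

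Let $M_t=\sum_{j<t}\eta_j\langle\hat w_j,D_j-\bar F(\theta_j)\rangle$, stopped when $\|w_t\|$ first exceeds $r'$. By Lemma B.1 and Doob's inequality, $\Pr(\sup_t|M_t|\ge1/2)\le C/n_1$. For $\|w_j\|\ge1$,
$$\|w_{j+1}\|\le\|w_j\|+\eta_j\langle\hat w_j,D_j\rangle+2\eta_j^2.$$
Sum this inequality from the step after the last visit to $\{\|w\|\le r\}$. It shows that exceeding $r'$ requires $M$ to rise by more than one. This has probability at most $C/n_1$.

On the complementary event, the proof of Lemma C.2, applied to the stopped process with $a=0$, shows that the empirical majority loss tends to zero. Since $w_t$ is bounded, $b_t\to+\infty$. ∎

## F. Limitations

- We treat binary logistic regression with a trained intercept and no regularization. The results make no claim about the deep networks used in the experiments of Francazi et al. (2023).
- Batches are sampled independently, whereas their implementation reshuffles the data at each epoch.
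- The exact threshold is a large-batch statement, and $n_*$ is not explicit. For small batches we prove a permanent drop only above the possibly larger ratio $\rho_*$.
- For general data, we do not decide the range between $\rho_\infty$ and $\rho_{\max}$. For the Gaussian model, we leave open the case $\rho=\rho_c$ and whether $\underline\beta=\overline\beta$ always holds.
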